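\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bx}{{\bf x}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bA}{{\bf A}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{An Iterated-Logarithm Law for $l_0$-LMS and Zero-Point Attraction with White Gaussian Input and Fewer Samples than Taps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l_0$ norm constraint Least Mean Square ($l_0$-LMS) algorithm and its relatives exploit sparsity by attracting tap-weights to zero. This paper studies how accurate such filters can be when the number $T$ of samples is far below the length $L$. The input is white Gaussian of unit power, the noise is white Gaussian of power $P_v$, and the system has at most $Q$ non-zero coefficients and a signal-to-noise ratio at most polynomial in $L$. For $Q\ge(\ln L)^7$ and $Q(\ln L)^{50}\le T\le L^{1-c}$, the hard-threshold form of $l_0$-LMS, with a step size that is repeatedly warmed up, has mean square deviation (MSD) at most
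$$(1+o(1))\,\frac{QP_v}{2T}\,\ln\frac LT\,\ln\ln\frac LT .$$
This holds on a tapped delay line, without the independence assumption. A matching worst-case lower bound, including the constant $1/2$, is proved for all error-driven step sizes and all error-driven entrywise attractors that never increase a magnitude, provided the transient MSD stays below $L^{o(1)}P_v$. The lower bound holds in the whole range for independent regressors, and on the delay line when $\ln T=(\ln L)^{o(1)}$. In these cases $l_0$-LMS is asymptotically minimax in its family at every fixed bound on the signal-to-noise ratio.
\end{abstract}

\section{Introduction}

Echo paths and many communication channels have long impulse responses with few significant coefficients. The Least Mean Square (LMS) algorithm identifies them at low cost per sample, but it needs a number of samples proportional to the filter length $L$. Compressive sensing shows that a system with $Q$ non-zero coefficients is determined by $Q$ samples, up to logarithmic factors \cite{Haupt,KMR}.

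Zero-point attraction was introduced to bring this advantage to LMS. The algorithms $l_0$-LMS \cite{Gu}, ZA-LMS and RZA-LMS \cite{Chen} keep the LMS update and add a scalar map that pulls each tap-weight toward the origin. Su, Jin, Gu and Wang \cite{Su} analyzed $l_0$-LMS under the independence assumption and further assumptions on the distribution and signs of the weights. They derived its mean square deviation (MSD), optimized its attraction strength, and gave conditions under which it outpaces LMS. In their model the step size is constant and of order at most $1/L$, so learning still takes of order $L$ samples.

Two questions follow from that work. Can zero-point attraction identify a system from far fewer than $L$ samples? If the attractor and the step size are both free, what is the best accuracy it can reach? The independence assumption is particularly doubtful in this regime, because almost none of the delay line is renewed during the experiment.

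\subsection{Main contribution}

All results are asymptotic in $L$. They concern white Gaussian input of unit power, white Gaussian noise of power $P_v$, at most polynomial signal-to-noise ratio (SNR), and the range $Q\ge(\ln L)^7$, $Q(\ln L)^{50}\le T\le L^{1-c}$. Define
\begin{equation}\label{Dstar}
D^\star=\frac{QP_v}{2T}\,\ln\frac LT\,\ln\ln\frac LT .
\end{equation}

The first contribution is that $l_0$-LMS, with the exact proximal step of the $l_0$ penalty, attains $(1+o(1))D^\star$ after $T$ samples on a tapped delay line (Theorem \ref{thm:up}). Only the step size and the threshold vary, and both are fixed in advance. The step size is repeatedly \emph{increased}, by a factor of about $\sqrt{L/T}$.

The second contribution is a matching lower bound (Theorem \ref{thm:low}). It covers all entrywise attractors that never increase a magnitude. They may be non-convex, discontinuous, random, and different for each tap and instant. They and the step sizes may depend on the whole error history. The filter is only required to keep its transient MSD below $L^{o(1)}P_v$. The bound is proved for independent regressors in the whole range, and for the delay line when $\ln T=(\ln L)^{o(1)}$, for instance when $T$ is polylogarithmic in $L$.

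For independent regressors, $D^\star$ exceeds the minimax error of unrestricted estimators by a factor of order $\ln\ln L$. Zero-point attraction therefore comes very close to the compressive sensing limit but cannot reach its order. The cause is the law of the iterated logarithm, acting on a weight that has to grow through many scales without touching zero.

\subsection{Relation to other works}

The analyses of $l_0$-LMS and ZA-LMS in \cite{Su,Richard} give models for a fixed attractor and a constant step size. Variants weight the attractor by the error \cite{Jin} or use hard thresholding, possibly after an initial period without it \cite{Flokas}. In online learning, truncated gradient \cite{Langford} shrinks the weights periodically. Zhou and Lin \cite{Zhou} delay thresholding so that missing coordinates can enter, and organize their schedule by the accumulated step size. The first stage of the schedule below uses this idea of delay. Geometrically decreasing thresholds are known from iterative hard thresholding \cite{Blumensath,Ndaoud}, and cyclic step sizes from the training of neural networks \cite{Smith}.

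Errors with logarithmic dependence on $L$ are known for other kinds of algorithm. Dual averaging and mirror descent achieve them for independent samples \cite{Agarwal,Steinhardt}. Like the online linearized Bregman iteration \cite{Hu}, they accumulate gradients in a variable other than the weight vector that produces the output. For Toeplitz input, the restricted isometry theorem of \cite{KMR} supports batch and block methods, and it is used here too. A zero-attracting filter must instead store all its evidence in the weights, where that evidence disturbs the output. To the author's knowledge, the cost of this constraint under arbitrary step sizes has not been determined before.

Section \ref{sec:back} describes the algorithms. Section \ref{sec:pre} gives the assumptions and the schedule. Section \ref{sec:perf} states the results and Section \ref{sec:con} concludes. The proofs are in the appendices.

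\section{Background}\label{sec:back}

\subsection{$l_0$-LMS algorithm}

Let $\bs\in\mathbb R^L$ be the unknown system, $\bx_n=[x_{0,n},\dots,x_{L-1,n}]\tr$ the regressor, $v_n$ the noise and $\bw_n$ the tap-weights. The misalignment, error and MSD are
$$\bh_n=\bw_n-\bs,\qquad e_n=v_n-\bx_n\tr\bh_n,\qquad D_n=\E\|\bh_n\|^2 .$$
Norms are Euclidean or spectral. The cost function of $l_0$-LMS is the squared error plus a multiple of $\|\bw\|_0$. In \cite{Gu,Su} the penalty is smoothed and differentiated. Here it is treated exactly. The function $\frac12(t-u)^2+\frac12\theta^2{\bf1}\{t\ne0\}$ is minimized at $t=H_\theta(u):=u{\bf1}\{|u|>\theta\}$, which gives
\begin{equation}\label{l0}
w_{k,n+1}=H_{\theta_n}\big(w_{k,n}+\mu_ne_nx_{k,n}\big).
\end{equation}

\subsection{Zero-attracting filters}

An \emph{attractor} is a measurable function $\varphi$ with $|\varphi(t)|\le|t|$ for all real $t$. A \emph{zero-attracting filter} is a recursion
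\begin{equation}\label{class}
w_{k,n+1}=\varphi_{k,n}\big(\psi_{k,n}(w_{k,n})+\mu_{k,n}e_nx_{k,n}\big).
\end{equation}
The attractors $\varphi_{k,n},\psi_{k,n}$ and the real numbers $\mu_{k,n}$ may depend measurably on $k$, $n$, the errors $e_0,\dots,e_n$ and an independent random seed.

This family contains (\ref{l0}), leaky LMS, sequential partial updates, error nonlinearities and error-driven variable step sizes. It contains the explicit recursions of \cite{Gu,Chen,Jin} when the attraction is stopped at the origin. It does not contain their unclipped versions, which can enlarge a very small weight by overshooting. It also excludes rules that look at the regressor or at other weights, such as normalization or keeping the $Q$ largest taps, and proportionate step sizes.

\subsection{Previous results}

For unit input power, the model of \cite{Su} requires $\mu<2/(L+2)$. The mean error of a large coefficient then contracts by $1-\mu$ per sample, so it hardly changes in $T\ll L$ samples.

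For independent Gaussian regressors with $Q/L\to0$ and $Q\ln L/T\to0$, Su and Cand\`es \cite{Slope} showed that the minimax squared error over all estimators is, in probability,
\begin{equation}\label{batch}
(1+o(1))\,\frac{2QP_v}{T}\ln\frac LQ .
\end{equation}

\section{Preliminaries}\label{sec:pre}

\subsection{Basic assumptions}

Fix $c\in(0,1)$ and let $L\to\infty$.
\begin{itemize}
\item[(i)] The input follows one of two models. In model (I), all $x_{k,n}$ are independent $N(0,1)$ variables. In model (D), the tapped delay line, $x_{k,n}=x_{n-k}$ with $(x_t)_{t\in\mathbb Z}$ independent $N(0,1)$.
\item[(ii)] The noise is i.i.d.\ $N(0,P_v)$ with $P_v>0$ and is independent of the input. The filter starts from zero.
\item[(iii)] The system lies in $\mathcal S=\{\bs:\|\bs\|_0\le Q,\ \|\bs\|\le R\}$, where $P_v\le R^2\le L^{1/c}P_v$.
\item[(iv)] $Q\ge(\ln L)^7$ and $Q(\ln L)^{50}\le T\le L^{1-c}$.
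\end{itemize}
A filter may be designed with knowledge of $L,Q,T,R$ and $P_v$. Throughout,
$$\ell=\ln(L/T),\qquad\text{so that}\quad c\ln L\le\ell\le\ln L .$$
The number $\delta\in(0,1/2)$ is fixed, and $C$ denotes constants depending only on $c$ and $\delta$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $L$.

\subsection{Warm-up schedule}\label{sec:sched}

The schedule consists of cycles. A cycle has a length $N$ and a level $a$, which is the size of the coefficients it is meant to detect. Its constants $N_1,\mu_{\rm lo},\mu_{\rm hi},\lambda$ are listed in Appendix \ref{app:const}. Number its steps $n=0,\dots,N-1$.

\emph{Listening stage, $n<N_1$.} Use $\mu_n=\mu_{\rm lo}$ and put $b_{N_1}=\mu_{\rm lo}N_1$. The threshold is zero, except that $\theta_{N_1-1}=ab_{N_1}/2$.

\emph{Growth stage, $n\ge N_1$.} Use
\begin{equation}\label{sched}
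\mu_n=\min\{\lambda b_n,\mu_{\rm hi}\},\qquad b_{n+1}=b_n+\mu_n(1-b_n),\qquad \theta_n=\ell^{-5}ab_{n+1},
\end{equation}
except that the last threshold is $\theta_{N-1}=a/2$.

The number $b_n$ is the fraction of the initial misalignment that the mean LMS recursion has removed. From the end of the listening stage on, a tap is \emph{live} until a threshold first sets it to zero, and \emph{dead} for the rest of the cycle.

The complete filter runs the cycles listed in Appendix \ref{app:const}. It also saturates the weights at $\pm LR$. Saturation is an attractor, and it serves only to control expectations on a rare event.

\section{Performance analysis}\label{sec:perf}

\subsection{Mean square performance of $l_0$-LMS}

The effect of one cycle is described first. The excitation conditions (E1)--(E3) are deterministic properties of the input. They are stated in Appendix \ref{app:exc} and hold w.o.p.\ in both models.

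\begin{lemma}\label{lem:cycle}
Fix an input satisfying (E1)--(E3), and a cycle with $T/(2\ell^2)\le N\le T$ and
\begin{equation}\label{level}
a^2\ge(1+\delta)^2\,\frac{P_v\,\ell\ln\ell}{2N}.
\end{equation}
Suppose that the weights at the start of the cycle satisfy
\begin{equation}\label{in}
\|\bw_0\|_0\le2Q,\qquad\|\bh_0\|^2\le2\ell^{1/2}Qa^2,\qquad\sum_{k\in\supp\bw_0}h_{k,0}^2\le\ell^{-1/4}Qa^2 .
\end{equation}
Then, w.o.p.\ over the noise of the cycle, recursion (\ref{l0}) gives
\begin{equation}\label{out}
\|\bw_N\|_0\le2Q,\qquad\|\bh_N\|^2\le(1+o(1))Qa^2,\qquad\sum_{k\in\supp\bw_N}h_{k,N}^2\le\ell^{-3/4}Qa^2 ,
\end{equation}
and $\|\bh_n\|\le\ell\sqrt Q\,a+\sqrt{P_v}$ throughout. All estimates are uniform in the input, $\bs$, $\bw_0$, $N$ and $a$.
\end{lemma}

Appendix \ref{app:cycle} contains the proof. Chaining the cycles, as in Appendix \ref{app:up}, gives the first main result.

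\begin{theorem}\label{thm:up}
Assume (i)--(iv), with either input model. For large $L$, the $l_0$-LMS filter of Section \ref{sec:sched} satisfies
$$\sup_{\bs\in\mathcal S}D_T\le(1+8\delta)D^\star,\qquad\max_{n\le T}\,\sup_{\bs\in\mathcal S}D_n\le\ell^3R^2 .$$
\end{theorem}

{\it Remark 1}: Letting $\delta\to0$ slowly gives $(1+o(1))D^\star$. If $Q=L^\beta$ and $T=L^\gamma$ with $0<\beta<\gamma<1$, the MSD is at most
$$\Big(\frac{1-\gamma}2+o(1)\Big)P_vL^{\beta-\gamma}\ln L\,\ln\ln L .$$
The non-zero coefficients may have arbitrary positions and signs, and they may be arbitrarily small.

{\it Remark 2}: The form of $D^\star$ has an informal explanation. While all $L$ taps are free, their weights must be smaller than about $\sqrt{P_v/L}$, or they would dominate the error. The weakest detectable coefficients have size about $\sqrt{P_v/T}$. A selected weight must therefore grow by a factor $e^{\ell/2}$, which in $T$ samples requires the rate $\lambda\approx\ell/(2T)$. During this growth $w_{k,n}/b_n$ fluctuates around $s_k$ with variance $P_v\lambda/2$, and it decorrelates about $\ell$ times. Its largest excursion is therefore about $\sqrt{P_v\lambda\ln\ell}=\sqrt{D^\star/Q}$. A smaller coefficient is lost, because its weight reaches zero.

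\subsection{Performance limit of zero-point attraction}

Remark 2 concerns one schedule. The next lemma shows that no other pattern of growth is cheaper. It bounds from below the energy of any drift that carries a Brownian motion through many scales.

\begin{lemma}\label{lem:bm}
Let $0<r<\rho$ and $U=\ln(\rho/r)$. Let $W$ be a standard Brownian motion. Let $M$ be deterministic, non-decreasing and absolutely continuous, with $M(0)=0$ and
$$\int_0^\infty M'(t)^2\,dt\le(1-\delta)U\ln U .$$
If $U\ge U_0(\delta)$, then $r+W+M$ reaches $\rho$ before $0$ with probability at most $\exp(-U^{\delta/5})$.
\end{lemma}

The proof is in Appendix \ref{app:bm}. The link to (\ref{class}) is that an attractor cannot preserve any information through a visit to zero. To state this, fix real numbers $\alpha_n,\gamma_n$ and attractors $\varphi_n,\psi_n$, and consider a single tap
\begin{equation}\label{chain}
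u_0=0,\qquad u_{n+1}=\varphi_n\big(\psi_n(u_n)+\alpha_n\zeta_n\big),\quad 0\le n<T .
\end{equation}
The $\zeta_n$ are independent, with law $N(0,1)$ under $\Prob_0$ and $N(\gamma_n,1)$ under $\Prob_1$. Divide the steps into $B$ consecutive blocks. Call a block \emph{loud} if its last output exceeds $r$ in magnitude, or if the mean square of its outputs exceeds $\rho^2$.

\begin{lemma}\label{lem:tap}
Let $U=\ln(\rho/r)\ge U_0(\delta)$. Suppose that $\sum\gamma_n^2$ is at most $1$ on each block and at most $(1-\delta)U\ln U$ in total. If $\pi=\Prob_0(\text{some block is loud})\le1/2$, then
$$\Prob_1\Big(\sum_{n\le T}u_n^2\le2T\rho^2\ \text{ and }\ |u_T|<\rho\Big)\ge1-B\big(3\sqrt\pi+\exp(-U^{\delta/5})\big).$$
\end{lemma}

Thus a rule that keeps the weight of a zero coefficient small also keeps the weight of a weak coefficient small. Appendix \ref{app:tap} proves the lemma, and Appendix \ref{app:low} applies it to the interacting taps.

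\begin{theorem}\label{thm:low}
Assume (i)--(iv), with model (I), or with model (D) and $\ln T=(\ln L)^{o(1)}$. Every sequence of zero-attracting filters such that $\max_{n\le T}\sup_{\bs\in\mathcal S}D_n\le L^{o(1)}P_v$ satisfies
$$\sup_{\bs\in\mathcal S}D_T\ge(1-o(1))D^\star .$$
\end{theorem}

The filter of Theorem \ref{thm:up} belongs to the family (\ref{class}), so the two theorems combine directly.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:low}, let $R^2\le L^{o(1)}P_v$. Among zero-attracting filters whose MSD stays at most $\ell^3R^2$ on $\mathcal S$ up to time $T$, the minimax MSD at time $T$ is $(1+o(1))D^\star$. It is attained by (\ref{l0}), with saturation, under a deterministic schedule common to all taps.
\end{corollary}

{\it Remark 3}: Under these conditions, no reshaping of the attractor and no error-driven control of its parameters can improve the leading constant of $l_0$-LMS in the worst case.

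{\it Remark 4}: The ratio of $D^\star$ to the unrestricted minimax error (\ref{batch}) is asymptotically
$$\frac{\ln(L/T)}{4\ln(L/Q)}\,\ln\ln\frac LT ,$$
which tends to infinity. It does so very slowly, and the powers of $\ln L$ in (iv) and in the schedule have not been optimized. The results describe a limit and are not numerical predictions for practical lengths.

\section{Conclusion}\label{sec:con}

With a suitable warm-up of the step size, $l_0$-LMS identifies a sparse system from far fewer samples than taps, on a delay line with white Gaussian input. Under the conditions of Corollary \ref{cor}, its MSD (\ref{Dstar}) is asymptotically the best that zero-point attraction allows. The lower bound remains unproved for the delay line with longer records, for attractors that overshoot, and for filters with polynomially large transients.

\appendix

\section{Expressions of constants}\label{app:const}

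A cycle of length $N$ uses
$$N_1=\Big\lceil\frac N{\sqrt{\ln\ell}}\Big\rceil,\qquad\mu_{\rm lo}=\frac{\ell^{-6}}{\sqrt{LN_1}},\qquad\mu_{\rm hi}=\frac{(\ln\ell)^2}N,\qquad\lambda=\frac{(1+\delta)\ell}{2N}.$$
Cycle number $j\ge0$ has level and length
$$a_j^2=\frac{(1+\delta)^2}{1-\delta}\,\frac{D^\star}Q\,\ell^{j/2},\qquad N^{(j)}=\big\lceil(1-\delta)T\max\{\ell^{-j/2},\ell^{-2}\}\big\rceil .$$
Let $j_0$ be the least $j$ with $Qa_j^2\ge R^2$. The filter runs cycles $j_0,j_0-1,\dots,0$ and then idles with $\mu_n=\theta_n=0$. By (iii) and (iv), $1\le j_0\le C\ell$. Hence the cycles take $(1-\delta+o(1))T\le T$ steps in all.

\section{Properties of the input}\label{app:exc}

For an interval $I\subset[0,T)$, let $\bX_I$ be the matrix with rows $\bx_n\tr$, $n\in I$. Let $\bX_{I,J}$ be its restriction to the columns in $J$. Put $m=\lceil Q\ell^{14}\rceil$. The excitation conditions are:
\begin{itemize}
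\item[(E1)] $|x_{k,n}|\le\ell$ for all $k$ and $0\le n<T$.
\item[(E2)] $\|\bX_{I,J}\tr\bX_{I,J}-|I|\,{\bf I}\|\le C\ell^{-5}|I|$ whenever $|I|\ge m$ and $|J|\le4Q$.
\item[(E3)] $\|\bX_I\bX_I\tr-L\,{\bf I}\|\le C\ell^2\sqrt{L|I|}$ for every $I$.
\end{itemize}

Condition (E1) holds w.o.p.\ by a union bound. For the other two, use the following theorem of \cite{KMR}. Take any $p$ fixed rows of a $d\times d$ circulant matrix generated by a standard Gaussian vector, and divide them by $\sqrt p$. If $\epsilon,\eta\in(0,1)$ and
$$p\ge C\epsilon^{-2}q\max\{\ln^2q\,\ln^2d,\ \ln(1/\eta)\},$$
then the restricted isometry constant of order $q$ is at most $\epsilon$ with probability at least $1-\eta$. The same conclusion is classical for independent Gaussian entries \cite{FR}.

In model (D), both $\bX_I$ and $\bX_I\tr$ are submatrices of such circulants with $d\le2L$. Take $\eta=\exp(-\ln^4L)$, first with $(p,q)=(|I|,4Q)$ and then with $(p,q)=(L,|I|)$. A union bound over $I$ gives (E2) and (E3) w.o.p.

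The following Rademacher--Menshov bound is also needed. Let $\bA$ have at most $L$ rows. Let $\tilde\bA$ keep an initial segment of each column and be zero elsewhere. Then
\begin{equation}\label{stair}
\|\tilde\bA\|\le C\ell\|\bA\| .
\end{equation}
Indeed, split each segment into dyadic intervals, at most one of each length. After a permutation of columns, the entries belonging to one length form a block diagonal matrix whose blocks are submatrices of $\bA$. There are at most $C\ell$ lengths.

The same bound follows for $\bA-\tilde\bA$, and in particular for the strictly lower triangular part ${\rm tril}(\bA)$. Ending each segment where a partial sum is largest gives
\begin{equation}\label{max}
\Big(\sum_k\max_n\Big|\sum_{i<n}A_{ik}f_i\Big|^2\Big)^{1/2}\le C\ell\,\|\bA\|\,\|{\bf f}\| .
\end{equation}

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

\begin{proof}
Put $\bar a=\sqrt Q\,a$. The hypotheses imply
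$$N\ge Q\ell^{47},\qquad\lambda\le\frac\ell N,\qquad P_v\le\frac{2a^2N}{\ell\ln\ell},\qquad a^2\ge(1+\delta)P_v\lambda\ln\ell .$$
W.o.p.\ all $|v_n|\le\ell\sqrt{P_v}$, and $\|\bv_I\|^2\le2P_v\max\{|I|,m\}$ on every interval $I$. Assume these bounds.

We have $\ln(1/b_{N_1})=\ell/2+O(\ln\ell)$. While $b_n<\mu_{\rm hi}/\lambda=o(1)$, it grows by the factor $1+(1-o(1))\lambda$ per step. This takes at most $(1+o(1))N/(1+\delta)$ steps. At least $\delta N/3$ steps therefore use $\mu_{\rm hi}$, and so $1-b_N\le\ell^{-2}$.

\emph{Step 1: the listening stage.} Let $\bX$ contain the first $N_1$ regressors and put ${\bf G}=({\bf I}+\mu_{\rm lo}\,{\rm tril}(\bX\bX\tr))^{-1}$. By (E3) and (\ref{stair}), $\|{\bf G}-{\bf I}\|\le C\ell^{-3}$. The recursion is linear in this stage, and its errors are $\be={\bf G}(\bv-\bX\bh_0)$. Before the threshold acts,
$$\|\bw_n-\bw_0\|\le\mu_{\rm lo}\|\bX\|\|\be\|\le C\ell^{-6}(\sqrt{P_v}+\|\bh_0\|),$$
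which gives the required transient bound. The vector presented to the threshold is $\bw_0+b_{N_1}(-\bh_0+{\bf E}'+{\bf E}'')$, where
$${\bf E}'=N_1^{-1}\bX\tr{\bf G}\bv,\qquad{\bf E}''=\bh_0-N_1^{-1}\bX\tr{\bf G}\bX\bh_0 .$$
Each $E'_k$ is centered Gaussian with variance at most $8P_v/N_1\le Ca^2/(\ell\sqrt{\ln\ell})$. Hence $\max_k|E'_k|\le a(\ln\ell)^{-1/8}$ w.o.p.

Let $J_0=\supp\bw_0\cup\supp\bs$, so that $|J_0|\le3Q$. By (E2), every $J\supset J_0$ with $|J|\le4Q$ satisfies
$$\|{\bf E}''_J\|\le C\ell^{-3}\|\bh_0\|\le\ell^{-2}\bar a .$$
A tap outside $J_0$ survives only if $|E''_k|\ge a/4$, so fewer than $Q$ of them survive. From now on $J$ is the union of $J_0$ and the survivors. It has at most $4Q$ elements and does not depend on the later noise. All vectors below are restricted to $J$.

\emph{Step 2: representation of live taps.} For $n\ge N_1$ define
$${\bf r}_n=\bh_n-\bx_n\bx_n\tr\bh_n,\qquad q_n=\mu_n/b_{n+1}\le\lambda .$$
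For a live tap, and also for the value presented to the threshold that kills it, induction on $n$ gives
\begin{equation}\label{rep}
w_{k,n}=w_{k,0}+b_n(-h_{k,0}+E_{k,n}),\qquad h_{k,n}=(1-b_n)h_{k,0}+b_nE_{k,n}.
\end{equation}
Here $E_{k,N_1}=E'_k+E''_k$ and
$$E_{k,n+1}=(1-q_n)E_{k,n}+q_n(v_nx_{k,n}+r_{k,n}).$$
The weight of step $i$ in $E_{k,n}$ is
$$c_{i,n}=q_i\prod_{i<j<n}(1-q_j)=\frac{\mu_i}{b_n}\prod_{i<j<n}(1-\mu_j).$$
It is non-decreasing in $i$ and at most $\lambda$. Induction also gives $\sum_ic_{i,n}^2\le\lambda/(2-\lambda)$. Define
$$Y_{k,n}=\sum_{N_1\le i<n}c_{i,n}v_ix_{k,i},\qquad Y_k^*=\max_n|Y_{k,n}|,\qquad r_k^*=\max_n\Big|\sum_{N_1\le i<n}r_{k,i}\Big| .$$
Summation by parts yields
\begin{equation}\label{F}
|E_{k,n}-Y_{k,n}|\le F_k:=|E'_k|+|E''_k|+2\lambda r_k^* .
\end{equation}

\emph{Step 3: the noise.} The variables $Y_{k,n}$ are linear in $\bv$ and do not depend on which taps are live. By (E2), the sum of $x_{k,i}^2-1$ over any interval of the cycle is at most $C\ell^{-5}N$. Summation by parts gives
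$${\rm Var}\,Y_{k,n}\le P_v\Big(\frac\lambda{2-\lambda}+C\lambda^2\ell^{-5}N\Big)=(1+o(1))\frac{P_v\lambda}2 .$$
Divide the stage into at most $C\ell\ln\ell$ segments of length at most $1/(\lambda\ln\ell)$. On a segment ending at $n_2$, the process $Y_{k,n}\prod_{n\le j<n_2}(1-q_j)$ is a Gaussian martingale, and the product is at least $1-1/\ln\ell$. The exponential maximal inequality gives
\begin{equation}\label{tail}
\Prob(Y_k^*>ta)\le C\ell\ln\ell\cdot\ell^{-(1+\delta/2)t^2},\qquad t>0 .
\end{equation}
Consequently $\E(Y_k^*-a)_+^2=o(a^2)$, and $\max_kY_k^*\le\sqrt\ell\,a$ w.o.p.

By summation by parts and (\ref{max}), the quantity $\|({\bf Y}^*-a)_+\|$ is a Lipschitz function of $\bv/\sqrt{P_v}$, with constant $C\lambda\ell\sqrt{NP_v}\le C\ell^2a$. By Gaussian concentration it exceeds its mean by at most $C\ell^3a$ w.o.p. Since $Q\ge\ell^7$,
\begin{equation}\label{excess}
\|({\bf Y}^*-a)_+\|=o(\bar a)\quad\text{w.o.p.}
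\end{equation}
At the final time, $c_{i,N}\le2\mu_{\rm hi}$. Thus ${\rm Var}\,Y_{k,N}\le Ca^2(\ln\ell)^3/\ell$, and $\|{\bf Y}_N\|$ has Lipschitz constant at most $a$. Hence
\begin{equation}\label{final}
\|{\bf Y}_N\|\le\ell^{-2/5}\bar a\quad\text{w.o.p.}
\end{equation}
The remainder of the proof is deterministic on these events.

\emph{Step 4: the interference.} Fix $n'\in[N_1,N]$ and suppose that
\begin{equation}\label{ind}
\|\bh_i\|\le\ell\bar a\qquad\text{for }N_1\le i<n' .
\end{equation}
In this step all sums, including those defining $r_k^*$, stop before $n'$. If $\bw_i$ is supported in $J$, then (E1) gives, for every tap,
$$|\mu_ie_ix_{k,i}|\le ab_i\big(\ell^3N^{-1/2}+2\ell^4Q/N\big)<\theta_i .$$
So dead taps stay at zero and the support remains in $J$.

Divide $[N_1,n')$ into windows of length $m$, the last possibly shorter. Consider a window $I$ starting at $t$. Put $\bA=\bX_{I,J}$, so that $\|\bA\|\le\sqrt{2m}$. Put ${\bf f}=(\bx_i\tr\bh_i)_{i\in I}$ and $\be=\bv_I-{\bf f}$. Whether or not tap $k$ dies in the window,
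$$\max_{i\in I}|w_{k,i}-w_{k,t}|\le\Delta_k:=\ell^{-5}a+\max_{i\in I}\Big|\sum_{t\le j<i}\mu_je_jx_{k,j}\Big| .$$
By (\ref{max}), $\|\boldsymbol\Delta\|\le2\ell^{-5}\bar a+C\ell\sqrt m\,\mu_{\rm hi}\|\be\|$.

Let $\tilde\bA$ keep entry $(i,k)$ of $\bA$ when tap $k$ is live at time $i$. Then
$${\bf f}-\bA\bh_t={\rm tril}(\tilde\bA\bA\tr)\,(\mu_ie_i)_{i\in I}-(\bA-\tilde\bA)\bw_t .$$
Only taps that die in the window contribute to the last term, and they have $|w_{k,t}|\le\Delta_k$. By (\ref{stair}),
$$\|{\bf f}-\bA\bh_t\|\le C\ell^2m\mu_{\rm hi}\|\be\|+C\ell^{-4}\sqrt m\,\bar a .$$
Since $\ell^2m\mu_{\rm hi}=o(1)$, this implies $\|\be\|\le C\sqrt m(\sqrt{P_v}+\ell\bar a)\le Ca\sqrt{mN}$. Moreover
$$m\mu_{\rm hi}a\sqrt N\le C\ell^{15}\sqrt{Q/N}\,\bar a\le\ell^{-6}\bar a .$$
Therefore $\|\boldsymbol\Delta\|\le C\ell^{-5}\bar a$ and $\|{\bf f}-\bA\bh_t\|\le C\ell^{-4}\sqrt m\,\bar a$.

For a full window,
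$$\sum_{i\in I}{\bf r}_i=\sum_{i\in I}(\bh_i-\bh_t)+(m{\bf I}-\bA\tr\bA)\bh_t-\bA\tr({\bf f}-\bA\bh_t),$$
which has norm at most $C\ell^{-4}m\bar a$ by (E2). In any window, the vector of entrywise maximal partial sums of the ${\bf r}_i$ has norm at most $C\ell^2m\bar a$ by (\ref{max}). Add the full windows by the triangle inequality. Bound the largest partial window by the root sum of squares over all windows. This gives
\begin{equation}\label{rstar}
\|{\bf r}^*\|\le C\ell^{-4}N\bar a+C\ell^2\sqrt{Nm}\,\bar a\le C\ell^{-4}N\bar a .
\end{equation}
In particular, $\lambda\|{\bf r}^*\|\le C\ell^{-3}\bar a$ and $\|{\bf F}\|=o(\bar a)$.

\emph{Step 5: conclusion.} Suppose that tap $k$ dies before the last step. Apply the first identity of (\ref{rep}) if $w_{k,0}=0$, and the second otherwise. Together with (\ref{F}) this gives
\begin{equation}\label{dead}
|s_k|\le\max\{a/2,\ Y_k^*+\ell^{-5}a\}+F_k+|h_{k,0}|{\bf1}\{w_{k,0}\ne0\} .
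\end{equation}
Hence every tap in $J$, live or dead, has $|h_{k,n'}|\le|h_{k,0}|+Y_k^*+F_k+a$. It follows that $\|\bh_{n'}\|\le C\sqrt\ell\,\bar a<\ell\bar a$. So (\ref{ind}) holds throughout by induction on $n'$.

Let ${\bf z}$ be the misalignment of the live taps just before the last threshold. The weight of $E_{k,N_1}$ in $E_{k,N}$ is at most $b_{N_1}/b_N\le\ell^{-2}$. By (\ref{rep}), (\ref{final}) and (\ref{rstar}),
$$\|{\bf z}\|\le\ell^{-2}\|\bh_0\|+\ell^{-2/5}\bar a+C\ell^{-2}\bar a\le\ell^{-3/8}\bar a .$$
This is the third claim of (\ref{out}). At most $4\ell^{-3/4}Q$ taps outside $\supp\bs$ pass the threshold $a/2$, which gives the first claim.

A tap removed at the last step has $|s_k|\le a/2+|z_k|$. At most $Q$ dead taps have $s_k\ne0$. Combining these facts with (\ref{dead}), (\ref{excess}) and (\ref{in}) yields
$$\|\bh_N\|\le(1+\ell^{-5})\bar a+\|({\bf Y}^*-a)_+\|+\|{\bf F}\|+\ell^{-1/8}\bar a+2\|{\bf z}\|=(1+o(1))\bar a .$$
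This is the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\begin{proof}
Condition on an input satisfying (E1)--(E3). Every cycle of Appendix \ref{app:const} satisfies (\ref{level}). The first cycle starts from zero with $\|\bs\|^2\le Qa_{j_0}^2$, so (\ref{in}) holds. Since $a_{j-1}^2=\ell^{-1/2}a_j^2$, conclusion (\ref{out}) for one cycle implies (\ref{in}) for the next. The noise of a cycle is independent of its initial weights, so Lemma \ref{lem:cycle} applies to each of the $O(\ell)$ cycles.

Using $Qa_{j_0}^2\le\ell^{1/2}R^2$, we obtain w.o.p.
$$\|\bh_T\|^2\le(1+o(1))\frac{(1+\delta)^2}{1-\delta}D^\star,\qquad\max_{n\le T}\|\bh_n\|^2\le C\ell^{5/2}R^2 .$$
On this event saturation never acts. Otherwise it ensures $\|\bh_n\|^2\le4L^3R^2$, so the complementary event contributes $o(D^\star)$ to the expectations. Finally, $(1+\delta)^2/(1-\delta)\le1+7\delta$.
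\end{proof}

\section{Proof of Lemma \ref{lem:bm}}\label{app:bm}

\begin{proof}
Brownian scaling preserves $\int M'^2$, so take $r=1$ and $\rho=e^U$. Put $t_1=e^{2U}/U^4$. The Cauchy--Schwarz inequality gives $M(t_1)\le\rho/U$. The process therefore reaches $\rho$ before time $t_1$ with probability at most $\exp(-U^4/8)$. It remains to bound the probability that it stays positive on $[0,t_1]$.

Put $z(u)=e^{-u/2}M(e^u)$. Hardy's inequality gives
$$\int_{-\infty}^\infty z(u)^2\,du=\int_0^\infty\frac{M(t)^2}{t^2}\,dt\le4(1-\delta)U\ln U .$$
So $z(u)^2>(2-\delta)\ln U$ on a set of measure at most $(2-\delta)U$. The complement of this set in $[0,2U-4\ln U]$ has measure at least $\delta U/2$. Choose points $u_1<\dots<u_p$ in the complement, at least $4\ln U$ apart, with $p\ge\delta U/(8\ln U)$.

As in the classical proof of the law of the iterated logarithm, put $G_i=e^{-u_i/2}W(e^{u_i})$. Then
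$$G_i=\varsigma_iG_{i-1}+\sqrt{1-\varsigma_i^2}\,\xi_i ,$$
where $\varsigma_1=0$, $0\le\varsigma_i\le U^{-2}$, and the $\xi_i$ are independent $N(0,1)$. All $|G_i|\le U^2$, except with probability $2p\exp(-U^4/2)$.

Positivity requires $G_i>-z(u_i)-1$. On the preceding event it therefore requires $\xi_i>-\sqrt{(2-\delta)\ln U}-3$ for every $i$. Each of these independent conditions fails with probability at least $U^{-1+\delta/3}$. All hold with probability at most $\exp(-\delta U^{\delta/3}/(8\ln U))$. The three bounds sum to at most $\exp(-U^{\delta/5})$ for large $U$.
\end{proof}

\section{Proof of Lemma \ref{lem:tap}}\label{app:tap}

\begin{proof}
Embed (\ref{chain}) in continuous time. In step $n$, a process $X$ jumps according to $\psi_n$, follows a driving path $Z$ for a time $\alpha_n^2$, and then jumps according to $\varphi_n$. Under $\Prob_0$, $Z$ is a standard Brownian motion. Under $\Prob_1$ it has drift $\gamma_n/\alpha_n$ during step $n$ whenever $\alpha_n\ne0$. The drift energy of that step is then $\gamma_n^2$.

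Put $\beta_t=\int_0^t{\rm sgn}(X)\,dZ$, with ${\rm sgn}(0)=1$. Under $\Prob_0$ this is a standard Brownian motion. Away from zero, $|X|$ has the same increments as $\beta$, apart from non-positive jumps.

\emph{Regeneration.} Let block $j$ begin at continuous time $t_j$ in state $x$, and let $y\ge|x|$ with $y>0$. Let $\tau$ be the first zero of $y+\beta_t-\beta_{t_j}$. Then
\begin{equation}\label{dom}
|X_t|\le y+\beta_t-\beta_{t_j}\qquad(t_j\le t\le\tau).
\end{equation}
This is immediate if $X$ has not visited zero. Otherwise let $t'$ be the time of its last visit. Then $|X_t|\le\beta_t-\beta_{t'}$ and $\beta_{t'}\ge\beta_{t_j}-y$, which proves (\ref{dom}). In particular $X_\tau=0$.

Say that the block \emph{regenerates} if $\tau$ falls in it. Almost surely $\tau$ is not a boundary between steps. Let $m_j$ be the number of steps in the block. Let $A_j(y)$ be the event that the block regenerates, and that either its last output exceeds $r$ in magnitude or the squares of its outputs after $\tau$ sum to more than $m_j\rho^2$.

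Under $\Prob_0$, the law of $\tau$ does not depend on $x$, and the process restarts from zero at $\tau$. By the strong Markov property, the probability of $A_j(y)$ is the same for all starting states $|x|\le y$.

The event $A_j(y)$ makes the block loud. Under $\Prob_0$, the chain begins the block in $[-r,r]$ with probability at least $1/2$. Hence the common probability of $A_j(y)$ is at most $2\pi$ for every $y\ge r$.

The likelihood ratio of $\Prob_1$ to $\Prob_0$ on the block has second moment at most $e$. By the Cauchy--Schwarz inequality, $A_j(y)$ has $\Prob_1$-probability at most $3\sqrt\pi$ from any start $|x|\le y$, provided $y\ge r$. From now on take $y=y_j:=\max\{|x|,r\}$, where $x$ is the actual starting state of block $j$.

\emph{Growth.} Put $V^i_t=r+\beta_t-\beta_{t_i}$ for $t\ge t_i$. Under $\Prob_1$, this process is bounded above by $r+W+M$, where $W$ is a standard Brownian motion and $M$ is the integral of the absolute drift. By Lemma \ref{lem:bm}, $V^i$ reaches $\rho$ before zero with probability at most $\exp(-U^{\delta/5})$. Thus, with the probability claimed in the lemma, no $A_j(y_j)$ occurs and no $V^i$ reaches $\rho$ before zero. Assume this event.

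Fix a block $j$, and let $i\le j$ be the last block that begins in $[-r,r]$. Blocks $i,\dots,j-1$ end outside $[-r,r]$, so none of them regenerates. Applying (\ref{dom}) successively gives
$$y_l+\beta_t-\beta_{t_l}\le V_t^i\qquad\text{on block }l,\quad i\le l\le j .$$
The left side is positive up to the regeneration of block $j$, or to its end if it does not regenerate. So $V^i$ is positive there, and hence smaller than $\rho$.

By (\ref{dom}), the outputs of block $j$ before regeneration are smaller than $\rho$ in magnitude. The squares of any later outputs sum to at most $m_j\rho^2$, and the last of them is at most $r$ in magnitude. Summing over $j$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

\begin{proof}
Rescale so that $P_v=1$, and let $K=L^{o(1)}$ bound the transient MSD. Fix $\delta$ and put
$$a^2=(1-\delta)\frac{\ell\ln\ell}{2T}.$$
Choose a uniformly random set $S$ of $Q-1$ taps, and then a uniformly random tap $k\notin S$. The \emph{null system} has coefficients $a$ on $S$ and zero elsewhere. The \emph{active system} also has $s_k=a$. Both lie in $\mathcal S$ for large $L$. The set $S\cup\{k\}$ is uniform, and $k$ is uniform within it. It is enough to prove that, on average over $(S,k)$,
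\begin{equation}\label{goal}
\Prob_{\rm active}(|w_{k,T}|\le a/\ell)\to1 .
\end{equation}
Indeed, the average MSD of the active systems is then at least $(1-o(1))Qa^2=(1-\delta-o(1))D^\star$, and $\delta$ is arbitrary.

In model (I), put $\mathcal N=\{k\}$ and $n_0=1$. In model (D), put $\mathcal N=\{i:|i-k|<2T\}$ and $n_0=4T$. In both cases $\ln n_0\le\ell^{o(1)}$. The pairs $(S,k)$ with $S\cap\mathcal N\ne\emptyset$ have probability $o(1)$ and are discarded. Set
$$\rho=\frac a{\ell^2n_0},\qquad r^2=\frac{e^{\delta\ell/4}}L,\qquad U=\ln\frac\rho r=\Big(1-\frac\delta4+o(1)\Big)\frac\ell2 .$$
Divide the $T$ steps into $B=\lceil\ell^2\rceil$ blocks whose lengths differ by at most one. Below, a quantity is \emph{polynomially small} if it is at most $L^{-c'}$ for some fixed $c'>0$.

\emph{Step 1: removing the feedback.} In the \emph{disconnected} filter, all weights are updated by (\ref{class}), but the weights in $\mathcal N$ are omitted from the output. Put
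$$\Phi=\sum_{n<T}\Big(\sum_{i\in\mathcal N}w_{i,n}x_{i,n}\Big)^2 .$$
On (E1), $\Phi\le n_0\ell^2\sum_{i\in\mathcal N}\sum_nw_{i,n}^2$. For either system, the total variation distance between the connected and disconnected laws is at most
\begin{equation}\label{tv}
\sqrt\eta+\Prob(\Phi>\eta)\qquad(\eta>0),
\end{equation}
where the probability may be computed under either law.

To see this, reveal the input and the seed first, and then the errors in order. Under both laws $e_n$ is conditionally Gaussian with unit variance. The two means differ by the $n$th inner sum in $\Phi$, which is already known at that time. Stop just before the accumulated squared difference exceeds $\eta$. The stopped laws have relative entropy at most $\eta/2$, and Pinsker's inequality gives (\ref{tv}).

\emph{Step 2: the null system.} For the connected filter, the average over $k$ of $\sum_{i\in\mathcal N}\E w_{i,n}^2$ is at most $2n_0K/L$. By Markov's inequality, some tap in $\mathcal N$ has a loud block with average probability at most $4Bn_0Ke^{-\delta\ell/4}$. The average of $\E[\Phi;\text{(E1)}]$ is at most $2n_0^2\ell^2TK/L$. Both bounds are polynomially small. By (\ref{tv}), the average probability of a loud block in $\mathcal N$ is also polynomially small for the disconnected null filter. Denote its law by $\Prob_0$.

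\emph{Step 3: a common environment.} For either system, the disconnected error is
$$e_n=y_n+\sum_{i\notin\mathcal N}(s_i-w_{i,n})x_{i,n}.$$
Here $y_n=v_n$ for the null system and $y_n=v_n+ax_{k,n}$ for the active one.

Define a third law $\Prob_1$ by this same recursion. Under $\Prob_1$, the $y_n$ are independent $N(0,1)$. Given them, the $x_{k,n}$ are independent $N(ay_n,1)$. All remaining input samples are independent $N(0,1)$. The relative entropy of the disconnected active law with respect to $\Prob_1$ is
$$\frac T2\,\E\big[y_0^2+(x_{k,0}-ay_0)^2-2\big]=\frac{Ta^4}2\to0 ,$$
where the expectation uses $y_0=v_0+ax_{k,0}$. These two laws are therefore at total variation distance $o(1)$.

Let the \emph{environment} consist of the seed, the sequence $(y_n)$, and all input samples seen by taps outside $\mathcal N$ during $[0,T)$. It has the same law under $\Prob_0$ and $\Prob_1$. It determines all errors, and hence all step sizes and attractors.

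Call a tap \emph{inner} if it is $k$ in model (I), or if $|i-k|<T$ in model (D). On the delay line, two taps share a sample only if their distance is less than $T$. Thus no sample seen by an inner tap belongs to the environment. Given the environment, each inner tap is exactly a chain of the form (\ref{chain}), with $\alpha_n=\mu_{i,n}e_n$. Its means are $\gamma_n=ay_{n+k-i}$ when $0\le n+k-i<T$, and zero otherwise. The other taps in $\mathcal N$ see none of the shifted samples, so their weights have the same law under $\Prob_0$ and $\Prob_1$.

\emph{Step 4: the active system.} By Step 2 and Markov's inequality, the conditional $\Prob_0$-probability $\pi$ of a loud block in $\mathcal N$ is polynomially small, with probability $1-o(1)$ over $(S,k)$ and the environment. By chi-square concentration, the following also hold with probability $1-o(1)$. Every interval of at most $\lceil T/B\rceil$ instants has $a^2\sum y_n^2\le1$, and
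$$a^2\sum_{n<T}y_n^2\le(1-\delta+o(1))\frac{\ell\ln\ell}2\le\Big(1-\frac\delta2\Big)U\ln U .$$
Apply Lemma \ref{lem:tap}, with $\delta/2$ in place of $\delta$, to every inner tap. The total failure probability is at most
$$n_0B\big(3\sqrt\pi+\exp(-U^{\delta/10})\big)=o(1).$$
In model (D), this estimate uses $\ln T=(\ln L)^{o(1)}$. The other taps in $\mathcal N$ have no loud block with probability $1-o(1)$.

Thus, with average $\Prob_1$-probability $1-o(1)$, we have $|w_{k,T}|<\rho$ and $\sum_nw_{i,n}^2\le2T\rho^2$ for all $i\in\mathcal N$. By Step 3, the same holds for the disconnected active filter. On this event and (E1),
$$\Phi\le2n_0^2\ell^2T\rho^2=\frac{2Ta^2}{\ell^2}\le\frac{\ln\ell}\ell .$$
Applying (\ref{tv}) with $\eta=(\ln\ell)/\ell$ transfers the conclusion to the connected active filter. This proves (\ref{goal}).
\end{proof}

\end{document}
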